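\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{fullpage}
\newtheorem{teo}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem*{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dd}{\mathrm{d}}

\title{A short proof of the moment formula for the Hermitian matrix Jacobi process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this paper, we give a short proof of the formula of Deleaval and Demni for the expected traces of powers of the $m\times m$ Hermitian matrix Jacobi process with parameters $p,q\geq m$, started at the identity. We first obtain the expectations of the symmetric Jacobi polynomials by applying It\^o's formula to polynomials in the matrix entries, so that neither the eigenvalues process nor its density is needed. Next, we observe that the generator acts separately on the arm and on the leg of a suitably normalized hook Schur polynomial. This gives the coefficients of the formula, which were previously quoted from the work of Lassalle. The same observation yields the determinant-free formula of Demni, Hamdi and Souissi.
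\end{abstract}

\maketitle

\section{Reminder and motivation}
Fix integers $p,q\geq m\geq1$ and set $d:=p+q$, $r:=p-m$, $s:=q-m$. Let $H$ be a $d\times d$ Hermitian Brownian motion, with brackets $\dd H_{ij}\,\dd H_{kl}=\delta_{il}\delta_{jk}\,\dd t$, and let $Y$ be the unitary Brownian motion
\begin{equation}\label{UBM}
\dd Y_t=\mathrm{i}\,Y_t\,\dd H_t-\frac d2\,Y_t\,\dd t,\qquad Y_0=I.
\end{equation}
If $Q$ is the projection onto the first $p$ coordinates, then the upper-left $m\times m$ corner $J_t$ of $Y_tQY_t^\star$ is the Hermitian matrix Jacobi process, introduced by Doumerc (\cite{Dou}). It starts at $J_0=I$. When the dimensions grow proportionally, $J_{t/d}$ converges to the free Jacobi process (\cite{Dem00}). With this limit in view, Deleaval and Demni computed $\E(\tr[(J_{t/d})^n])$ for $m>n$ (\cite[Theorem 1]{DD}). Demni, Hamdi and Souissi later found a formula without determinants (\cite[Theorem 1]{DHS}), whose large-size limit was taken in \cite{DH}.

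Both derivations integrate against the semi-group density of the eigenvalues. Reaching this density takes Bru's theorem, the study of a singular stochastic differential system started at a point where all the particles coincide (\cite{Dem01}), the Karlin--McGregor formula, and a proof that the resulting series converges absolutely. In \cite{DD}, a case analysis of determinants then discards all but finitely many terms, and the remaining ones are evaluated with Lassalle's results on Jacobi polynomials indexed by hooks (see \cite{Las} and \cite[Section 3.2]{DD}). In \cite{DHS}, these last two steps are replaced by the Jacobi inversion formula, a reduction of products of Gamma functions and the evaluation of an almost triangular determinant.

The proof given here needs none of these steps. It stays in a finite-dimensional space of polynomials, where we diagonalize the generator. For hooks, the eigenvector equation takes the form
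\[
(u_i+v_j-u_g-v_h)\,c_{i,j}=c_{i+1,j}+c_{i,j+1}
\]
for two explicit sequences $u,v$, and it is solved by separating the variables.

In order to state the result, we fix some notation. Partitions have at most $m$ parts, $\mu\subseteq\tau$ is the inclusion of Young diagrams, and $(i|j):=(i+1,1^j)$ is the hook with arm $i$ and leg $j$. We write $(z)_k$ for the rising factorial and $(z)_\mu:=\prod_i(z-i+1)_{\mu_i}$. Given polynomials $\phi_1,\dots,\phi_m$ in one variable, define the symmetric polynomial
\[
[\phi_1,\dots,\phi_m]:=\frac{\det(\phi_i(x_j))_{i,j=1}^m}{V},\qquad V:=\prod_{i<j}(x_i-x_j).
\]
The Jacobi polynomials $F_k(x):={}_2F_1(-k,k+r+s+1;r+1;x)$ are orthogonal in $L^2([0,1],x^r(1-x)^s\dd x)$, whose norm we denote by $\|\cdot\|$, and they satisfy (\cite[Chapters 2 and 6]{AAR})
\begin{equation}\label{ODE}
DF_k=-\varepsilon_kF_k,\qquad D:=x(1-x)\partial_x^2+\big(r+1-(r+s+2)x\big)\partial_x,\qquad \varepsilon_k:=k(k+r+s+1).
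\end{equation}
For a partition $\tau$, put $\ell_i:=\tau_i+m-i$. The Schur polynomial and the symmetric Jacobi polynomial are
\[
s_\tau:=[x^{\ell_1},\dots,x^{\ell_m}],\qquad U_\tau:=\frac{[F_{\ell_1},\dots,F_{\ell_m}]}{N_\tau},\qquad\text{where}\quad N_\tau:=\prod_{1\leq i<j\leq m}\frac{\varepsilon_{\ell_j}-\varepsilon_{\ell_i}}{(r+j-i)\,i},
\]
and we set
\[
a_\tau:=\frac{N_\tau^2}{\prod_{i=1}^m\|F_{\ell_i}\|^2},\qquad
K_\tau:=\sum_{i=1}^m(\varepsilon_{\ell_i}-\varepsilon_{m-i})=\sum_{i=1}^m\tau_i\big(\tau_i+r+s+1+2(m-i)\big).
\]
Finally, $b_{\emptyset,\tau}:=1$, and for hooks $\mu=(i|j)\subseteq\tau=(g|h)$,
\begin{multline}\label{coeffb}
b_{\mu,\tau}:=\frac{(-1)^{|\mu|}}{(p)_\mu\,s_\mu(1^m)}\binom gi\binom hj\frac{(g+j+1)(i+h+1)-(g-i)(h-j)}{(i+j+1)^2}\\
\times\left(d+\frac{g(g+1)-h(h+1)}{g+h+1}\right)\prod_{l=1}^i(d+g+l)\prod_{l=1}^j(d-h-l),
\end{multline}
where $1^m=(1,\dots,1)$. These are the quantities of \cite{DD}, with the superscripts $r,s,m$ dropped and with hooks described by their arms and legs.

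\begin{teo}[Deleaval--Demni]\label{Main}
Let $p\wedge q\geq m$, $n\geq1$ and $t\geq0$. With $\alpha:=(n-k,1^k)$ and with $\beta$ the Beta function,
\begin{multline*}
\E(\tr[(J_{t/d})^n])=\sum_{k=0}^{(n\wedge m)-1}(-1)^k\sum_{\tau\subseteq\alpha}a_\tau\,e^{-K_\tau t/d}\,U_\tau(1^m)\\
\times\sum_{\mu\subseteq\tau}b_{\mu,\tau}\det\big(\beta(\alpha_i+\mu_j+2m-i-j+r+1,\,s+1)\big)_{i,j=1}^m.
\end{multline*}
\end{teo}

For $m>n$ this is the statement of \cite{DD}; that restriction plays no role below. Since the variables separate, the expansion of $U_\tau$ in Schur polynomials is easily inverted, and we also get the second known formula.

\begin{cor}[Demni--Hamdi--Souissi]\label{Cor}
Under the same assumptions, with $\alpha:=(i|j)$ and $\tau:=(g|h)$,
\begin{multline*}
\E(\tr[(J_{t/d})^n])=\sum_{\substack{i+j=n-1\\ i\geq0,\ 0\leq j<m}}(-1)^j(m)_\alpha(p)_\alpha\sum_{g=0}^i\sum_{h=0}^j
\frac{d+2g+1}{g!\,(i-g)!\,(d+g+1)_{i+1}}\\
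\times\frac{d-2h-1}{h!\,(j-h)!\,(d-h-j-1)_{j+1}}\;\frac1{K_\tau}\left((-1)^{g+h}+\frac{(q)_\tau}{(p)_\tau}\,e^{-K_\tau t/d}\right).
\end{multline*}
\end{cor}

The terms depending on $t$ are those of \cite[Theorem 1]{DHS}, and the others add up to the stationary moment.

Several of our ingredients are classical. Expanding a power sum into hooks and following eigenfunctions of the generator is Biane's method for the unitary Brownian motion (\cite{Bia}). The operator $L$ below is the known generator of non-colliding Jacobi processes (\cite{Dou}, \cite[Section 6]{Gor}), and its determinantal eigenfunctions go back to Berezin and Karpelevich (\cite{BK}). Martingales built from elementary symmetric polynomials of Jacobi particles were used by Voit (\cite{Voi}, see also \cite{DGH}). The recursion for the coefficients of $U_\tau$ appears, in another normalization, in \cite{JC} and \cite[Section 9]{Mac}. That triangularity should account for the condition $\tau\subseteq\alpha$ was suggested in a remark of \cite{DD} and used in \cite{DHS}, and we obtain the Beta determinants as in \cite{DD}. Our contribution is to combine these ideas at the level of polynomials in the entries of $J_t$, and to normalize the recursion so that its solution for hooks is immediate.

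There are two more sections. Section 2 computes the action of the generator on symmetric polynomials, and Section 3 contains the proofs of Theorem \ref{Main} and Corollary \ref{Cor}.

\section{The Hermitian matrix Jacobi process and symmetric polynomials}
\subsection{From the unitary Brownian motion to the Jacobi operator}
Let $f$ be a symmetric polynomial in $m$ variables. Its value $\hat f(X)$ at the eigenvalues of a complex $m\times m$ matrix $X$ is a polynomial in the coefficients of the characteristic polynomial of $X$, hence in the entries of $X$. Let $D_i$ denote the operator $D$ acting on the variable $x_i$, and set
\[
Lf:=\frac1V\Big(\rho+\sum_{i=1}^mD_i\Big)(Vf),\qquad \rho:=\varepsilon_0+\dots+\varepsilon_{m-1}.
\]
This is again a symmetric polynomial, being an antisymmetric one divided by $V$. Expanding the determinant shows that
\begin{equation}\label{Leibniz}
L[\phi_1,\dots,\phi_m]=\rho\,[\phi_1,\dots,\phi_m]+\sum_{i=1}^m[\phi_1,\dots,D\phi_i,\dots,\phi_m].
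\end{equation}
We shall use this together with
\begin{equation}\label{Monomial}
Dx^k=-\varepsilon_kx^k+k(k+r)x^{k-1}.
\end{equation}
For instance, applying both to $1=[x^{m-1},\dots,x,1]$ gives $L1=0$, since lowering a positive exponent creates two equal rows.

\begin{pro}\label{Gen}
For every symmetric polynomial $f$, we have $\frac{\dd}{\dd t}\E\hat f(J_t)=\E\widehat{Lf}(J_t)$.
\end{pro}

\begin{proof}
Set $\Pi:=YQY^\star$. By \eqref{UBM} and the rule $\dd H\,Q\,\dd H=pI\,\dd t$,
\[
\dd\Pi=\mathrm{i}\,(Y\,\dd H\,QY^\star-YQ\,\dd H\,Y^\star)+(pI-d\,\Pi)\,\dd t.
\]
Since $(A\,\dd H\,B)_{ij}(A'\,\dd H\,B')_{kl}=(AB')_{il}(A'B)_{kj}\,\dd t$, the brackets are
\[
\dd\Pi_{ij}\,\dd\Pi_{kl}=\big(\Pi_{il}(I-\Pi)_{kj}+(I-\Pi)_{il}\Pi_{kj}\big)\,\dd t.
\]
For indices at most $m$, the drift and the brackets involve only $J$. All the integrands being bounded, It\^o's formula gives $\frac{\dd}{\dd t}\E\hat f(J_t)=\E(\mathcal G\hat f)(J_t)$, where
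\[
\mathcal G:=\sum_{i,j}(pI-d\,X)_{ij}\,\partial_{ij}+\sum_{i,j,k,l}X_{il}(I-X)_{kj}\,\partial_{ij}\partial_{kl},\qquad \partial_{ij}:=\frac{\partial}{\partial X_{ij}}.
\]

It remains to check that $\mathcal G\hat f=\widehat{Lf}$ on Hermitian matrices. The operator $\mathcal G$ commutes with conjugations, because its symbol $\tr[(pI-d\,X)Z+XZ(I-X)Z]$, in which $Z_{ji}$ stands for $\partial_{ij}$, is unchanged when $X$ and $Z$ are conjugated simultaneously. By continuity, we may therefore take $X=\mathrm{diag}(x_1,\dots,x_m)$ with distinct $x_i$.

For $i\neq j$, placing entries $y$ and $z$ at the positions $(i,j)$ and $(j,i)$ moves the eigenvalues $x_i$ and $x_j$ by $\pm yz/(x_i-x_j)+O((yz)^2)$ and leaves the others fixed. Thus $\partial_{ij}\partial_{ji}\hat f(X)=(\partial_if-\partial_jf)/(x_i-x_j)$, and
\[
\mathcal G\hat f(X)=\sum_ix_i(1-x_i)\,\partial_i^2f+\sum_i\bigg(p-d\,x_i+\sum_{j\neq i}\frac{x_i(1-x_j)+x_j(1-x_i)}{x_i-x_j}\bigg)\partial_if.
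\]
The last fraction equals $2x_i(1-x_i)/(x_i-x_j)-(1-2x_i)$, whence
\[
\mathcal G\hat f(X)=\sum_iD_if+2\sum_ix_i(1-x_i)\frac{\partial_iV}{V}\,\partial_if.
\]
By the product rule, the right-hand side is $Lf-f\cdot L1=Lf$.
\end{proof}

\subsection{Action on symmetric Jacobi polynomials and on Schur polynomials}
From \eqref{ODE} and \eqref{Leibniz} we get $LU_\tau=-K_\tau U_\tau$. Since $J_0=I$, Proposition \ref{Gen} yields
\begin{equation}\label{Decay}
\E\widehat{U_\tau}(J_t)=e^{-K_\tau t}\,U_\tau(1^m).
\end{equation}

Now apply \eqref{Leibniz} and \eqref{Monomial} to $s_\mu$. Lowering the $i$-th exponent contributes zero, unless removing a box from the $i$-th row of $\mu$ leaves a partition $\nu$. In that case we write $\nu\nearrow\mu$, and the contribution is
\[
(\mu_i+m-i)(\mu_i+p-i)\,s_\nu=\frac{(m)_\mu(p)_\mu}{(m)_\nu(p)_\nu}\,s_\nu.
\]
These weights disappear after a normalization:
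\begin{equation}\label{Lower}
LS_\mu=-K_\mu S_\mu+\sum_{\nu\nearrow\mu}S_\nu,\qquad S_\mu:=\frac{s_\mu}{(m)_\mu(p)_\mu}.
\end{equation}

\section{Proof of Theorem \ref{Main}}
For any sequence $z=(z_0,z_1,\dots)$, we write $z_{g,i}:=\prod_{l=0}^{i-1}(z_l-z_g)$, so that
\begin{equation}\label{Newton}
z_{g,0}=1,\qquad z_{g,i+1}=(z_i-z_g)\,z_{g,i},\qquad z_{g,i}=0\ \text{ for } i>g.
\end{equation}

\subsection{Partitions occurring in a symmetric Jacobi polynomial}
\begin{lem}\label{Tri}
For every partition $\tau$, the polynomial $U_\tau$ is a linear combination of the $s_\mu$ with $\mu\subseteq\tau$, and its constant term is $1$.
\end{lem}

\begin{proof}
Since $\varepsilon_l-\varepsilon_k=(l-k)(l+k+r+s+1)$, the hypergeometric series reads
\[
F_k(x)=\sum_{l=0}^k\varepsilon_{k,l}\,\frac{x^l}{l!\,(r+1)_l}.
\]
By multilinearity, $[F_{\ell_1},\dots,F_{\ell_m}]$ is a combination of terms $[x^{k_1},\dots,x^{k_m}]$ with $k_i\leq\ell_i$. Each of them is zero or $\pm s_\mu$, where $\mu_i+m-i$ is the $i$-th largest exponent. As $k_i,\dots,k_m$ are all at most $\ell_i$, we have $\mu_i\leq\tau_i$.

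The coefficient of $s_\emptyset=1$ is $\det(\varepsilon_{\ell_i,m-j})_{i,j=1}^m$ divided by $\prod_{l=0}^{m-1}l!\,(r+1)_l=\prod_{i<j}(r+j-i)\,i$. Now $\varepsilon_{k,l}$ is a monic polynomial of degree $l$ in $-\varepsilon_k$, so this determinant is the Vandermonde determinant $\prod_{i<j}(\varepsilon_{\ell_j}-\varepsilon_{\ell_i})$. The coefficient is therefore $N_\tau$.
\end{proof}

\subsection{Hooks: separation of the arm and the leg}
The first row of a hook and its other rows contribute separately to the eigenvalue:
\[
K_{(i|j)}=u_i+v_j=(i+j+1)(d+i-j),\qquad u_i:=(i+1)(d+i),\quad v_j:=j(d-j-1).
\]

\begin{lem}\label{Hook}
For every hook $\tau=(g|h)$,
\begin{equation}\label{Expan}
U_\tau=1-K_\tau\sum_{i=0}^g\sum_{j=0}^hu_{g,i}\,v_{h,j}\,S_{(i|j)}=\sum_{\mu\subseteq\tau}b_{\mu,\tau}\,s_\mu.
\end{equation}
\end{lem}

\begin{proof}
By Lemma \ref{Tri}, $U_\tau=c_\emptyset+\sum_{i\leq g,\,j\leq h}c_{i,j}S_{(i|j)}$ with $c_\emptyset=1$. Put $c_{g+1,j}=c_{i,h+1}=0$. By \eqref{Lower}, the equation $LU_\tau=-K_\tau U_\tau$ means that
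\[
-K_\tau c_\emptyset=c_{0,0},\qquad \big((u_i-u_g)+(v_j-v_h)\big)\,c_{i,j}=c_{i+1,j}+c_{i,j+1}\quad(i\leq g,\ j\leq h).
\]
Since $K_\mu<K_\tau$ for $\mu\subsetneq\tau$, this linear system determines all the unknowns from $c_{g,h}$ by descending induction. Its solutions are thus proportional, and at most one has $c_\emptyset=1$. By \eqref{Newton}, $c_\emptyset=1$, $c_{i,j}=-K_\tau u_{g,i}v_{h,j}$ is a solution. This proves the first equality.

The second one is a rewriting of \eqref{coeffb}. From $u_l-u_g=(l-g)(d+g+l+1)$ and $v_l-v_h=(l-h)(d-h-l-1)$, we have
\[
u_{g,i}=(-1)^i\,i!\binom gi\prod_{l=1}^i(d+g+l),\qquad v_{h,j}=(-1)^j\,j!\binom hj\prod_{l=1}^j(d-h-l).
\]
In \eqref{coeffb}, the numerator $(g+j+1)(i+h+1)-(g-i)(h-j)$ equals $(g+h+1)(i+j+1)$, and the large parenthesis equals $d+g-h$. Their product is $(i+j+1)K_\tau$. Finally, the hook-content formula (\cite[I.3, Example 4]{MD}) states that $s_\mu(1^m)=(m)_\mu/\big((i+j+1)\,i!\,j!\big)$ for $\mu=(i|j)$. Hence $b_{\mu,\tau}=-K_\tau u_{g,i}v_{h,j}/\big((m)_\mu(p)_\mu\big)$.
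\end{proof}

\subsection{End of the proof}
Equip the symmetric polynomials with the inner product
\[
\langle f_1,f_2\rangle:=\frac1{m!}\int_{[0,1]^m}f_1f_2\,V^2\prod_{i=1}^mx_i^r(1-x_i)^s\,\dd x_i.
\]
The integral Cauchy--Binet formula (\cite[page 37]{DG}) states that
\[
\big\langle[\phi_1,\dots,\phi_m],[\psi_1,\dots,\psi_m]\big\rangle=\det\left(\int_0^1\phi_i(x)\psi_j(x)\,x^r(1-x)^s\,\dd x\right)_{i,j=1}^m.
\]
Taking Jacobi polynomials and then monomials, we get
\begin{equation}\label{Gram}
\langle U_\sigma,U_\tau\rangle=\frac{\delta_{\sigma\tau}}{a_\tau},\qquad
\langle s_\alpha,s_\mu\rangle=\det\big(\beta(\alpha_i+\mu_j+2m-i-j+r+1,\,s+1)\big)_{i,j=1}^m.
\end{equation}
Let $\alpha$ be a hook. By Lemma \ref{Tri} and a count of dimensions, the orthogonal family $(U_\tau)_{\tau\subseteq\alpha}$ is a basis of the span of $(s_\mu)_{\mu\subseteq\alpha}$. Each $\tau\subseteq\alpha$ is a hook or is empty, and $U_\emptyset=1$, so Lemma \ref{Hook} gives
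\begin{equation}\label{Inverse}
s_\alpha=\sum_{\tau\subseteq\alpha}a_\tau\langle s_\alpha,U_\tau\rangle\,U_\tau
=\sum_{\tau\subseteq\alpha}a_\tau\,U_\tau\sum_{\mu\subseteq\tau}b_{\mu,\tau}\langle s_\alpha,s_\mu\rangle.
\end{equation}
Lastly, we have the classical identity
\begin{equation}\label{Power}
x_1^n+\dots+x_m^n=\sum_{k=0}^{(n\wedge m)-1}(-1)^ks_{(n-k,1^k)}.
\end{equation}
Indeed, the product of $1=[x^{m-1},\dots,x,1]$ with the left-hand side is the sum, over $0\leq k<m$, of the terms obtained by raising the exponent in row $k+1$ by $n$. Such a term has two equal rows if $k\geq n$. Otherwise, moving that row to the top gives $(-1)^ks_{(n-k,1^k)}$.

Insert \eqref{Inverse} into \eqref{Power}, evaluate at the eigenvalues of $J_{t/d}$ and take expectations. By \eqref{Decay} and \eqref{Gram}, the result is Theorem \ref{Main}. \qed

\begin{rem}
The starting point entered only through \eqref{Decay}. If $Y_0$ is any fixed unitary matrix, then Theorem \ref{Main} holds with $\widehat{U_\tau}(J_0)$ in place of $U_\tau(1^m)$.
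\end{rem}

\subsection{The inverse expansion: proof of Corollary \ref{Cor}}
For distinct numbers $z_0,\dots,z_i$ and $g\leq i$, put $z^*_{i,g}:=\prod_{0\leq l\leq i,\,l\neq g}(z_l-z_g)^{-1}$. Then
\[
\sum_{g=0}^iz^*_{i,g}\,z_{g,k}=\delta_{ik},\qquad k\geq0.
\]
For $k>i$, every term vanishes. For $k\leq i$, compare the coefficients of $y^i$ in Lagrange's interpolation formula for $\prod_{l<k}(z_l-y)$ at the nodes $z_0,\dots,z_i$. Since $d\geq2m$, the sequences $(u_i)_{i\geq0}$ and $(v_j)_{0\leq j<m}$ are strictly increasing. We may therefore invert \eqref{Expan} in each index separately:
\begin{equation}\label{Inv2}
S_{(i|j)}=\sum_{g=0}^i\sum_{h=0}^ju^*_{i,g}\,v^*_{j,h}\,\frac{1-U_{(g|h)}}{K_{(g|h)}}.
\end{equation}
The factorizations of $u_l-u_g$ and $v_l-v_h$ used above give
\[
u^*_{i,g}=\frac{(-1)^g(d+2g+1)}{g!\,(i-g)!\,(d+g+1)_{i+1}},\qquad
v^*_{j,h}=\frac{(-1)^h(d-2h-1)}{h!\,(j-h)!\,(d-h-j-1)_{j+1}}.
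\]

It remains to find $U_\tau(1^m)$. Displaying the parameters as superscripts, the mirror symmetry of the Jacobi polynomials reads $(r+1)_kF_k^{r,s}(1-x)=(-1)^k(s+1)_kF_k^{s,r}(x)$. Apply it in each row of the determinant defining $U_\tau$. Since $U_\tau^{s,r}(0)=1$ by Lemma \ref{Tri}, we obtain
\begin{equation}\label{Value}
U_\tau(1^m)=(-1)^{|\tau|}\frac{N_\tau^{s,r}}{N_\tau^{r,s}}\prod_{i=1}^m\frac{(s+1)_{\ell_i}}{(r+1)_{\ell_i}}
=(-1)^{|\tau|}\prod_{i=1}^m\frac{(r+1)_{m-i}\,(s+1)_{\ell_i}}{(s+1)_{m-i}\,(r+1)_{\ell_i}}
=(-1)^{|\tau|}\frac{(q)_\tau}{(p)_\tau}.
\end{equation}
The corollary follows by inserting $s_\alpha=(m)_\alpha(p)_\alpha S_\alpha$ and \eqref{Inv2} into \eqref{Power}, then using \eqref{Decay} and \eqref{Value}. \qed

\end{document}
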